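\documentclass[10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,booktabs,enumitem}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\NP}{{\sffamily\textbf{NP}}}
\newcommand{\BPP}{{\sffamily\textbf{BPP}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ct}{c_\tau}
\newcommand{\cg}{c_\gamma}
\newcommand{\Pg}{\ensuremath{(\mathrm P^\gamma_\eps)}}
\newcommand{\Pt}{\ensuremath{(\mathrm P^\tau_\eps)}}
\newcommand{\SLT}{\ensuremath{(\mathrm{SLT}_\eps)}}

\begin{document}

\title{Approximation Thresholds for the Bi-Objective Cable-Trench Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

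\begin{abstract}
A spanning tree of a rooted graph has a trench cost, its total length, and a cable cost, the sum of its distances from the root. The non-dominated set of these two objectives can be exponentially large and is hard to compute. We determine how well it can be approximated on arbitrary graphs.

If the cable cost may be exceeded by a factor $1+\eps$, the best factor for the trench cost that is attainable in polynomial time is $(\frac12+o(1))\ln(1/\eps)$. The algorithm improves exponentially on the classical guarantee of order $1/\eps$, and a matching hardness result shows that the constant $\frac12$ is optimal. If a cable budget of $1+\eps$ times the minimum must be met exactly, the threshold doubles. If the roles of the objectives are exchanged, it is $\Theta(1/\eps)$. We also determine the thresholds for shallow-light trees. Approximating the cheapest tree of root stretch $1+\eps$ requires a factor $\Theta(1/\eps)$, which drops to $(1+o(1))\ln(1/\eps)$ if the output may have stretch $1+\frac32\eps$.

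\bigskip
\emph{Keywords: multi-objective optimization, cable-trench problem, shallow-light trees, approximation algorithms, hardness of approximation}
\end{abstract}

\section{Problem Formulation}
\subsection{Cable-Trench Problem}

Suppose that every building of a site needs its own cable to a server, and that cables run in trenches which they may share. A minimum spanning tree is cheapest to dig, whereas a shortest path tree needs the least cable. \citet{Vasko} introduced the minimization of a weighted sum of both costs as the \emph{cable-trench problem} (CTP). \citet{LS} proposed to keep the two costs apart.

Throughout, $G=(V,E)$ is a connected graph with a root $v_0$ and rational edge costs $c(e)\geq0$, which also serve as lengths. For a subgraph $H$ we write $c(H)$ for its total cost, $d_H(u,v)$ for distances in $H$, and $d_H(v)=d_H(v_0,v)$. The index is omitted for $H=G$.

\begin{definition}[BCTP, cf.\ \citealt{LS}]
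The \emph{trench cost} and the \emph{cable cost} of a spanning tree $T$ are
\[
\ct(T)=c(T)\qquad\text{and}\qquad \cg(T)=\sum_{v\in V}d_T(v).
\]
The \emph{bi-objective cable-trench problem} is to minimize both. Its \emph{non-dominated set} $Y_N$ consists of the componentwise minimal cost vectors of spanning trees.
\end{definition}

We fix a minimum spanning tree $M$ and put $W=c(M)$ and $D=\sum_v d(v)$. These are the two coordinates of the ideal point. Note that $d(v)\leq W$ for all $v$. A tree $T$ has \emph{stretch} at most $s$ if $d_T(v)\leq s\,d(v)$ for all $v$.

\citet{LS} show that $Y_N$ may contain points that no weighted sum finds, that it can have exponential size, and that enumerating it is \NP-hard. They compute it by $\eps$-constraint scalarizations, and report that instances of moderate size are already difficult. This raises the question of how much of $Y_N$ can be recovered in polynomial time.

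The classical answer comes from shallow-light trees, which go back to \citet{ABP}. \citet{KRY} compute, for every $\eps>0$, a tree of stretch at most $1+\eps$ and trench cost at most $(1+2/\eps)W$. For the weighted sum, \citet{FHS} obtain the factor $1+1/\sqrt2$ from a minimum-length tree and show that comparison with the ideal point gives no more. \citet{Perner} relates their problem, the uniform cost-distance Steiner tree problem, to the CTP with Steiner points. \citet{BPR} rule out an approximation scheme for the CTP. Bicriteria algorithms with factors that grow with $|V|$ are known even if costs and lengths are unrelated, see, e.g., \citet{Marathe} and \citet{KP}.

Closest to our question is the work of \citet{Le}. They ask whether the cheapest tree of stretch $1+\eps$ can be approximated better than the existential bounds suggest. For Euclidean point sets they compute a spanning tree of stretch $1+O(\eps\log(1/\eps))$ whose cost is within $O(\log^2(1/\eps))$ of that optimum. For general graphs we are not aware of an earlier factor $o(1/\eps)$ that is independent of $|V|$, either for the stretch or for the cable cost.

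Section~\ref{sec:results} states our results and proves the lower bounds. Section~\ref{sec:lp} introduces a linear program, from which Section~\ref{sec:strategy} derives the algorithms.

\subsection{Approximating the Non-Dominated Set}

\begin{definition}[cf.\ \citealt{PY}]
A set of spanning trees is an \emph{$(\alpha,\beta)$-approximation} of $Y_N$ if, for every spanning tree $T^*$, it contains a tree $T$ with $\ct(T)\leq\alpha\,\ct(T^*)$ and $\cg(T)\leq\beta\,\cg(T^*)$.
\end{definition}

We also consider the two $\eps$-constraint scalarizations, with the bound measured relative to the ideal point, and the shallow-light tree problem, in which every cable is bounded separately:
\begin{align*}
&\Pg && \min\{\ct(T):\ \cg(T)\leq(1+\eps)D\},\\
&\Pt && \min\{\cg(T):\ \ct(T)\leq(1+\eps)W\},\\
&\SLT && \min\{\ct(T):\ d_T(v)\leq(1+\eps)\,d(v)\text{ for all }v\in V\}.
\end{align*}
The result of \citet{KRY} gives the factor $1+2/\eps$ for all three problems. It also gives a $(1+2/\eps,1+\eps)$-approximation and a $(1+\eps,1+2/\eps)$-approximation of $Y_N$. As long as the trench cost is compared with $W$, the order $1/\eps$ cannot be improved.

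\begin{example}
In a complete graph on $n$ vertices, let the edges at $v_0$ cost $1$ and all other edges cost $2\eps<1$. Then $D=n-1$ and $W=1+2\eps(n-2)$. A tree with $\cg(T)\leq(1+\eps)D$ contains at least $(n-1)/2$ root edges. Hence $\ct(T)/W\geq 1/(4\eps)-o(1)$ as $n\to\infty$.
\end{example}

\section{Theoretical Results}\label{sec:results}
\subsection{Approximation Thresholds}

All parameters are rational. We call an algorithm \emph{efficient} if it is deterministic and its running time is a function of the accuracy parameter times a fixed polynomial in the input size. The hardness statements hold for every sufficiently small fixed $\eps$, with absolute constants $C,c_0>0$.

\begin{theorem}\label{thm:front}
\leavevmode
\begin{enumerate}
\item For $0<\eps\leq1$, a $(\frac12\ln\frac1\eps+24,\ 1+\eps)$-approximation of $Y_N$ with $O(1/\eps)$ trees can be computed efficiently.
\item Computing a $(\frac12\ln\frac1\eps-C\ln\ln\frac1\eps,\ 1+\eps)$-approximation is \NP-hard.
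\item Computing a $(1+\eps,\ c_0/\eps)$-approximation is \NP-hard.
\end{enumerate}
\end{theorem}

Thus accuracy in the cable cost is exponentially cheaper than accuracy in the trench cost. A logarithmic factor remains possible when the cable budget must not be exceeded at all.

\begin{theorem}\label{thm:constraint}
\leavevmode
\begin{enumerate}
\item For $0<\eps\leq\frac12$, problem \Pg\ can be approximated efficiently within $\ln\frac1\eps+41$.
\item Approximating \Pg\ within $\ln\frac1\eps-C\ln\ln\frac1\eps$ is \NP-hard.
\item Approximating \Pt\ within $c_0/\eps$ is \NP-hard.
\end{enumerate}
\end{theorem}

The last theorem answers the question of \citet{Le} for general graphs. If the stretch must be respected, the algorithm of \citet{KRY} is optimal up to a constant factor. If the stretch may be relaxed slightly, it can be improved exponentially.

\begin{theorem}\label{thm:slt}
Let $\OPT$ be the optimal value of \SLT.
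\begin{enumerate}
\item For $0<\eps'\leq1$, a tree of stretch at most $1+\eps+\eps'$ and trench cost at most $(\ln\frac1{\eps'}+13)\OPT$ can be computed efficiently.
\item Computing a tree of stretch less than $1+2\eps$ and trench cost at most $(\ln\frac1\eps-C\ln\ln\frac1\eps)\OPT$ is \NP-hard.
\item Unless \NP\ $\subseteq$ \BPP, no polynomial algorithm approximates \SLT\ within $c_0/\eps$.
\end{enumerate}
\end{theorem}

\subsection{Computational Hardness}

A \emph{label cover} instance consists of a bipartite graph with sides $X$ and $Y$, label sets $\Sigma_X$ and $\Sigma_Y$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for every edge $e$. A labeling $\varphi$ satisfies $e=(x,y)$ if $\pi_e(\varphi(x))=\varphi(y)$. We use two standard consequences of the PCP theorem.

\begin{theorem}[\citealt{ALMSS,Feige,Raz}]\label{thm:pcp}
There are constants $\theta,\sigma\in(0,1)$ with the following properties.
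\begin{enumerate}
\item For 3-SAT formulas with three variables per clause and five clauses per variable, it is \NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\theta$ of the clauses.
\item For every integer $p\geq1$, it is \NP-hard to distinguish label cover instances in which all edges can be satisfied from those in which at most a fraction $\sigma^p$ can be satisfied. This holds with $|\Sigma_X|=7^p$, $|\Sigma_Y|=2^p$, all degrees in $X$ equal to $3^p$, and all degrees in $Y$ equal to $5^p$.
\end{enumerate}
\end{theorem}

In each such gap problem we call the first alternative the yes-case and the second the no-case.

\subsubsection{Logarithmic Lower Bounds}

We need hard set cover instances that are small relative to their optimum. The next lemma is the reduction of \citet{Feige} with constant parameters, as in \citet{Trevisan}. We include the proof because a spanning tree also pays for the unused sets, so that their number must be bounded as well.

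\begin{lemma}\label{lem:cover}
There is a constant $C_0$ such that, for every integer $t\geq6$, the following gap problem is \NP-hard for some integer $R\leq e^tt^{C_0}$. Given are an integer $k\geq t$ and $m$ non-empty sets covering $N$ elements, where $N+m\leq Rk$. In the yes-case there is a cover by at most $k$ sets. In the no-case every cover needs more than $(t-1)k$ sets.
\end{lemma}

\begin{proof}
Choose $p=O(\ln t)$ with $\sigma^p<t^{-7}$ and $5^p\geq t$. Take an instance from Theorem~\ref{thm:pcp}(b) and put $k=|X|\geq|Y|$.

We first choose a set $\Omega$ and maps $f_\beta:\Omega\to\{1,\dots,t\}$ for $\beta\in\Sigma_Y$ with the following property. For every map $g$ from at most $t^2$ labels of $\Sigma_Y$ to $\{1,\dots,t\}$, some $\omega\in\Omega$ has $f_\beta(\omega)\neq g(\beta)$ for all $\beta$ in the domain of $g$. For uniformly random maps $f_\beta$, a given $\omega$ works for a given $g$ with probability at least $(1-1/t)^{t^2}\geq e^{-t-2}$. There are at most $(2^pt+1)^{t^2}$ maps $g$. By a union bound, $|\Omega|\leq e^tt^{O(1)}$ suffices. Since $t$ is fixed, suitable maps can be found by enumeration.

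Identify the edges at each $y\in Y$ with the field of order $5^p$, and fix distinct field elements $\xi_1,\dots,\xi_t$. A \emph{test} consists of a vertex $y$ and two field elements $a,b$. It selects the edges $e_i=a+b\xi_i$ at $y$, with endpoints $x_i\in X$. In a uniformly random test, each $x_i$ is uniform in $X$, and for $i\neq j$ the edges $e_i,e_j$ are independent and uniform at $y$.

The elements are the pairs of a test and some $\omega\in\Omega$. For $x\in X$ and $\alpha\in\Sigma_X$, the set $S(x,\alpha)$ contains such a pair if $x_i=x$ and $f_{\pi_{e_i}(\alpha)}(\omega)=i$ for some $i$. Sets and elements together number at most $(7^p+25^p|\Omega|)k\leq e^tt^{O(1)}k$. If $\varphi$ satisfies all edges, the sets $S(x,\varphi(x))$ form a cover, as one sees by taking $i=f_{\varphi(y)}(\omega)$.

Conversely, consider a cover by at most $(t-1)k$ sets, and let $A(x)$ be the list of labels $\alpha$ for which it uses $S(x,\alpha)$. By Markov's inequality, at least a fraction $1/t$ of the tests satisfy $\sum_i|A(x_i)|\leq t^2$. In such a test, two of the sets $\pi_{e_i}(A(x_i))$ intersect. Otherwise the map $g$ that equals $i$ on the $i$-th of these sets would yield an uncovered element. Hence, with probability at least $t^{-3}$, two independent random edges at a random $y$ lead to lists of size at most $t^2$ with intersecting images.

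Give each $x$ a random label from $A(x)$. Independently, let each $y$ choose a random incident edge and take the image of a random label from the list at its other end. Empty lists lead to arbitrary labels. In expectation, at least a fraction $t^{-3}t^{-4}>\sigma^p$ of the edges is satisfied. So we are not in the no-case.

Finally, empty sets can be deleted, and instances with $k<t$ or with an element in no set can be decided directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:front}(b)]
Let $t$ be the largest integer with $e^{2t}t^{2C_0+1}\leq1/\eps$. Then $t=\frac12\ln\frac1\eps-O(\ln\ln\frac1\eps)$ and $\eps R^2t\leq1$. Given an instance from Lemma~\ref{lem:cover}, put $\eta=1/(Rt)$ and create a vertex for every set and every element. Join each set to $v_0$ at cost $1$ and to its elements at cost $\eta$. Attach $m-1$ further leaves to each element at cost $0$. Put $B=D+2\eta m$ and note that $B\leq 2m(N+1)\leq2mRk$.

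In the yes-case, connect the sets of a cover to $v_0$, each element to a covering set, and each remaining set to one of its elements. This tree has cable cost at most $B$ and trench cost at most $k+\eta Rk=(1+1/t)k$.

Now let $T$ be any tree with $\cg(T)\leq(1+\eps)B$. Let $u$ be the number of elements not covered by the sets that are adjacent to $v_0$ in $T$. Each of these elements, and each of its leaves, has $d_T(v)\geq d(v)+2\eta$. Therefore
\[
2\eta mu\leq\cg(T)-D\leq2\eta m+2\eps mRk,
\]
and so $u\leq1+\eps R^2tk\leq2k$. Hence there is a cover by at most $\ct(T)+2k$ sets. In the no-case this gives $\ct(T)>(t-3)k>(t-4)(1+1/t)k$. A $(t-4,1+\eps)$-approximation thus distinguishes the two cases.
\end{proof}

The threshold doubles when the optimal tree itself uses up the budget.

\begin{proof}[Proof of Theorems~\ref{thm:constraint}(b) and~\ref{thm:slt}(b)]
Let $t$ be the largest integer with $e^tt^{C_0+2}\leq1/\eps$. Then $t=\ln\frac1\eps-O(\ln\ln\frac1\eps)$ and $\eps Rt^2\leq1$. Create a vertex for every set, $t$ copies of every element, and a hub. Join all of them to $v_0$ at cost $1$. Join every set at cost $\eps$ to the hub and to all copies of its elements. Thus $d(v)=1$ for all $v\neq v_0$.

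In the yes-case, use the root edges of the hub and of a cover, and attach every other vertex to one of these vertices. This tree has stretch at most $1+\eps$, so it is feasible for both \Pg\ and \SLT. Its trench cost is at most $k+1+\eps tRk\leq(1+2/t)k$.

Let $T$ be a tree with $s$ root edges and with $u$ vertices of depth $d_T(v)\geq1+2\eps$. If its stretch is less than $1+2\eps$, then $u=0$. If $\cg(T)\leq(1+\eps)D$, then $u\leq s$, because all other non-root vertices without a root edge have depth $1+\eps$. Consider an element that is not covered by the sets adjacent to $v_0$. Each of its copies has a root edge or depth at least $1+2\eps$. In both situations there are therefore at most $2s/t$ such elements. If $s\leq(t-3)k$, we obtain a cover by at most $(t-1)k$ sets. In the no-case it follows that $\ct(T)\geq s>(t-3)k>(t-5)(1+2/t)k$.
\end{proof}

\subsubsection{Linear Lower Bounds}

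Choosing a minimum spanning tree with short paths is \NP-hard by a reduction from 3-SAT due to Eppstein, see \citet{Vasko}. The following is a gap version of this idea.

\begin{proof}[Proof of Theorems~\ref{thm:front}(c) and~\ref{thm:constraint}(c)]
Take a formula from Theorem~\ref{thm:pcp}(a) with $N$ variables and $m=5N/3$ clauses. Put $L=\lfloor\theta/(6\eps)\rfloor-7$ and $\mu=(L+2)^2$. Join the two literals of each variable by a path of $L$ edges of cost $1$. Join each literal to $v_0$ at cost $2$, and each clause to its literals at cost $3$. Attach $\mu-1$ leaves to each clause at cost $0$.

Consider a spanning tree $T$ rooted at $v_0$. Suppose that it omits $i$ path edges and that $j$ literals have a clause as their parent. Then $T$ has $m+j$ edges of cost $3$ and, by counting its edges, $N+i-j$ edges of cost $2$. Hence $\ct(T)=N(L+7)+i+j$, and in particular $W=N(L+7)$.

In the yes-case, use all paths, connect the true literals to $v_0$, and attach each clause to a true literal. This is a minimum spanning tree with cable cost at most $5\mu m+N(L+1)(L+2)\leq6\mu m$.

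In the no-case, let $\ct(T)\leq(1+\eps)W$. Then $5(i+j)\leq5\eps W\leq\theta m/2$. At most $i$ variables have both root edges in $T$. For each variable with exactly one root edge, make the corresponding literal true, and set the other variables arbitrarily. The root path of a clause of depth less than $L$ contains no variable path. Its parent literal is therefore a child of $v_0$ or of another clause. It follows that all but at most $5(i+j)$ of these clauses are satisfied. Hence at least $\theta m/2$ clauses have depth at least $L$, and $\cg(T)\geq\theta L\mu m/2$. The gap between the two cases is $\theta L/12=\Omega(1/\eps)$.
\end{proof}

For \SLT\ we exploit that an exact bound distinguishes between vertices that are arbitrarily close to each other. Large label sets then cost almost nothing to span. The proof uses random sparsification of label cover, cf.\ \citet{Laekhanukit}, and complementary sets as in \citet{LY}.

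\begin{proof}[Proof of Theorem~\ref{thm:slt}(c)]
Fix $\nu\in(0,\frac12]$ with $7^\nu\leq\sigma^{-1/16}$. Take an instance from Theorem~\ref{thm:pcp}(b), with $p$ large in terms of $\eps$. Replace each vertex of $X$ by $3^p$ copies, each vertex of $Y$ by $5^p$ copies, and each edge by all edges between the copies of its ends. The graph is now regular. Choosing one random copy of each vertex shows that the gap is preserved. Let $N$ be the new number of vertices, and sample $m=\lceil N/\eps\rceil$ edges independently and uniformly.

A \emph{list assignment} gives each vertex $u$ a set $A(u)$ of labels. Its size is $\sum_u|A(u)|$, and it \emph{covers} $e=(x,y)$ if $\pi_e(A(x))\cap A(y)\neq\emptyset$. We claim that in the no-case, with probability at least $2/3$,
\begin{equation}\label{eq:sparse}
\text{every list assignment of size at most $\nu m$ covers fewer than $m/2$ samples.}
\end{equation}
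Fix such an assignment and put $r=\sigma^{-p/3}$. Since $\nu m\leq N/\eps$, the vertices with more than $r$ labels touch at most a fraction $2/(\eps r)$ of the edges. A random labeling from the lists satisfies every other covered edge with probability at least $r^{-2}$. The fraction of covered edges is thus at most $2/(\eps r)+r^2\sigma^p\leq\sigma^{p/4}$. So the assignment covers $m/2$ or more samples with probability at most $2^m\sigma^{pm/8}$. There are at most $7^pm$ pairs of a vertex and a label, and hence at most $(e7^p/\nu)^{\nu m}\leq(e\sigma^{-p/16})^m$ assignments. The claim follows because $(2e\sigma^{p/16})^m\leq1/3$ for large $p$.

We now construct $G$, with $\eta=\eps/(2|V|)$. For every vertex $u$ and each of its labels $\alpha$, create a \emph{label vertex} $(u,\alpha)$ with a root edge of cost $1$. Join the label vertices of the same $u$ pairwise at cost $\eta$. For every sample $e=(x,y)$, create a separate gadget consisting of
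\begin{itemize}[itemsep=1pt]
\item a \emph{port} $(e,u,\alpha)$ for $u\in\{x,y\}$ and each label $\alpha$ of $u$, joined to $(u,\alpha)$ at cost $\eps-\eta$;
\item a \emph{target} $(e,S)$ for each $S\subseteq\Sigma_Y$, joined to $v_0$ at cost $1$, and joined at cost $\eta$ to all ports $(e,x,\alpha)$ with $\pi_e(\alpha)\in S$ and all ports $(e,y,\beta)$ with $\beta\notin S$.
\end{itemize}
Label vertices and targets have $d(v)=1$, and ports have $d(v)=1+\eta$.

In the yes-case, let $\varphi$ satisfy all edges. Use the root edges of the vertices $(u,\varphi(u))$, and their edges to the other label vertices of $u$ and to their ports. Every target is adjacent to one of these ports and can be attached at depth $1+\eps$. Attach each remaining port to a target, at depth $1+\eps+\eta\leq(1+\eps)(1+\eta)$. This tree is feasible and costs at most $N+2\eps m+\eta|V|\leq4\eps m$.

In the no-case, assume \eqref{eq:sparse} and suppose that a feasible tree costs at most $\nu m$. The label vertices adjacent to $v_0$ form a list assignment $A$ of size at most $\nu m$. At least $m/2$ gadgets have no root edge in the tree. Let $e=(x,y)$ be one of them, and consider the root path of the target $(e,A(y))$. It starts with an edge of cost $1$, enters the gadget by an edge of cost $\eps-\eta$, and ends with an edge of cost $\eta$. Its length is at most $1+\eps$, so it has no other edges. It therefore passes through a port $(e,u,\alpha)$ with $\alpha\in A(u)$. By the definition of the target, $u=x$ and $\pi_e(\alpha)\in A(y)$. Thus $A$ covers at least $m/2$ samples, contradicting \eqref{eq:sparse}. The gap between the two cases is $\nu/(4\eps)$.
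\end{proof}

\section{Linear Programming Formulation}\label{sec:lp}

From now on the costs are scaled to integers. It suffices to construct a connected spanning subgraph $H$, since a shortest path tree of $H$ costs at most $c(H)$ and has the same root distances. We start with the breakpoints used by \citet{ABP} and \citet{KRY}.

\begin{lemma}\label{lem:net}
For every $\delta>0$ one can compute in polynomial time a set $Z\subseteq V$ of \emph{centers} and a map $z:V\to Z$, together called a \emph{$\delta$-net}, such that
\[
d_M(v,z(v))\leq\delta\,d(v)\quad\text{for all }v\in V,\qquad\text{and}\qquad\sum_{z\in Z}d(z)\leq\frac{2W}{\delta}.
\]
\end{lemma}

\begin{proof}
Scan $M$ in depth-first order, with $v_0$ as the first center. Let $v$ be the next vertex and $z$ the latest center. If $d_M(v,z)\leq\delta\,d(v)$, put $z(v)=z$. Otherwise make $v$ a center. Every center is mapped to itself. The distances in $M$ between consecutive centers sum to at most $2W$.
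\end{proof}

If $H$ contains $M$ and a shortest path from $v_0$ to $z(v)$, then
\begin{equation}\label{eq:direct}
d_H(v)\leq d(z(v))+d_M(z(v),v)\leq(1+2\delta)\,d(v).
\end{equation}
Let $H_0$ consist of $M$ and shortest paths to all centers of a $1$-net. Then $c(H_0)\leq3W$, and $d_{H_0}(v)\leq3d(v)$ for all $v$. All our solutions extend $H_0$.

The variables of the linear program correspond to small rooted trees, in the spirit of the restricted components used for Steiner trees \citep{BD}. Fix $\delta\in(0,1]$, a $\delta$-net $Z$, and an integer $h\geq1$. Let $\mathcal L$ consist of $0$ and the powers $(1+\frac{\delta}{18h})^i$, $i=0,1,\dots$, that are at most $4W$. Let $\mathcal D$ be the digraph on $V\times\mathcal L$ that has an arc of cost $d(x,x')$ from $(x,\ell)$ to $(x',\ell')$ whenever $\ell'\geq\ell+d(x,x')$.

\begin{definition}
A \emph{trunk} $K$ is an arborescence of $\mathcal D$ rooted at $(v_0,0)$, together with a set $Z_K$ of at most $2h$ centers, each assigned to a node of the arborescence. Its cost $c(K)$ is the total cost of its arcs. If $z\in Z_K$ is assigned to $(x,\ell)$, we put
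\[
\ell_K(z)=\min\{3d(z),\ \ell+d_M(x,z)\}.
\]
\end{definition}

To \emph{build} $K$ in a graph $H\supseteq H_0$, we add a shortest path of $G$ for each arc. This costs at most $c(K)$, and afterwards
\begin{equation}\label{eq:build}
d(z)\leq d_H(z)\leq\ell_K(z)\qquad\text{for all }z\in Z_K.
\end{equation}
Note also that every root path within a trunk costs at most $4W$.

\begin{lemma}\label{lem:decompose}
For every spanning tree $T$ there are trunks of total cost at most $(1+\frac6{\delta h})\,\ct(T)$ whose sets $Z_K$ partition $Z$ and which satisfy
\[
\ell_K(z(v))\leq d_T(v)+3\delta\,d(v)\qquad\text{whenever }z(v)\in Z_K.
\]
\end{lemma}

\begin{proof}
For each center $z$, let $x_z\in V$ minimize $d_T(x)+d_M(x,z)$, and denote the minimum by $a_z$. If $z(v)=z$, then $a_z\leq d_T(v)+\delta\,d(v)$ and $d(z)\leq2d(v)$. It is therefore enough to achieve $\ell_K(z)\leq a_z+\delta\,d(z)$. If $a_z\geq3d(z)$, a trunk with a single node does this at no cost. For every other center, place a token on $x_z$, and note that $d_T(x_z)\leq3d(z)$.

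Root $T$ at $v_0$. While at least $h$ tokens remain, choose a lowest vertex $u$ whose subtree holds at least $h$ tokens. Collect single tokens on $u$, or all tokens in the subtree of a child of $u$, until at least $h$ are collected. These are at most $2h$ tokens. Remove them and call them a group with top $u$. The tokens left at the end form a group with top $v_0$.

For each group, take the union of the paths in $T$ from its top to its tokens. These unions are edge-disjoint, since the subtree of a child is emptied when it is used. Except for the last group, the top satisfies $d(u)\leq d_T(x_z)\leq3d(z)$ for each of at least $h$ tokens. Connecting all tops to $v_0$ therefore costs at most $\frac3h\sum_zd(z)\leq\frac{6}{\delta h}W\leq\frac{6}{\delta h}\ct(T)$.

To turn a group into a trunk, keep $v_0$, the top, the vertices of its tokens, and the branching vertices of its union. Join each kept vertex to its nearest kept ancestor. Every root path of this tree has at most $2h+1$ arcs, because each vertex below the top carries a token or has a branch with a token off the path. Assign the second coordinates from the root downwards, rounding up to $\mathcal L$ at each arc. The numbers to be rounded are $0$ or at least $1$. Hence a kept vertex $x$ receives a value of at most
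\[
\Bigl(1+\frac{\delta}{18h}\Bigr)^{2h+1}d_T(x)\leq\Bigl(1+\frac\delta3\Bigr)d_T(x)\leq4W.
\]
Assigning $z$ to the node of $x_z$ gives $\ell_K(z)\leq a_z+\frac\delta3d_T(x_z)\leq a_z+\delta\,d(z)$.
\end{proof}

Let $q_z$ be the number of vertices with center $z$. Given a total bound $B'$ and individual bounds $b_z$, any of which may be infinite, we consider
\begin{subequations}\label{eq:lp}
\begin{align}
\min\quad & c(y)=\sum_Kc(K)\,y_K\\
\text{s.t.}\quad & \sum_{K:\,z\in Z_K}y_K=1\qquad\text{for all }z\in Z,\label{eq:assign}\\
& \sum_K y_K\sum_{z\in Z_K}q_z\,\ell_K(z)\leq B',\label{eq:budget}\\
& y\geq0,
\end{align}
\end{subequations}
where $K$ ranges over the trunks with $\ell_K(z)\leq b_z$ for all $z\in Z_K$.

\begin{lemma}\label{lem:solve}
If \eqref{eq:lp} is feasible, an optimal solution of polynomial support can be found in time $2^{O(h)}$ times a polynomial in $1/\delta$ and the input size.
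\end{lemma}

\begin{proof}
By the ellipsoid method it suffices to separate over the dual \citep{GLS}. This amounts to minimizing $c(K)+\sum_{z\in Z_K}f(z,u_z)$, where $u_z$ is the node to which $z$ is assigned and $f$ is a table determined by the dual variables. Assignments that violate $b_z$ get the value $+\infty$.

We treat each size $j=|Z_K|\leq2h$ separately. \citet{AYZ} give $2^{O(j)}\log|V|$ colorings of $Z$ with $j$ colors such that every set of $j$ centers receives distinct colors in one of them. For each coloring, add to $\mathcal D$ one sink per color. The arc from a node $u$ to a sink costs the minimum of $f(z,u)$ over the centers of that color, plus a common constant that makes all costs non-negative. The cheapest arborescence from $(v_0,0)$ to all $j$ sinks is a best trunk with one center of each color. It is found in $3^j$ times polynomial time by the directed version of the algorithm of \citet{DW}, see \citet{EMV}.
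\end{proof}

\section{Multi-objective Solution Strategy}\label{sec:strategy}
\subsection{Rounding}

Let $y$ be a feasible solution of \eqref{eq:lp}. A \emph{request} is a pair $(z,\lambda)$ with $z\in Z$ and $\lambda\geq0$. A trunk $K$ \emph{meets} it if $z\in Z_K$ and $\ell_K(z)\leq\lambda$. Let $F_z(\lambda)$ be the sum of $y_K$ over all trunks that meet $(z,\lambda)$. By \eqref{eq:build} and \eqref{eq:assign}, $F_z$ is the distribution function of a probability measure on $[d(z),3d(z)]$. The following lemma applies the pipage rounding of \citet{AS}.

\begin{lemma}\label{lem:round}
Given an integer $t\geq1$ and a list of requests with weights $\omega(z,\lambda)\geq0$, one can compute in polynomial time trunks of total cost at most $t\,c(y)+4W$ that leave requests of total weight at most $\sum\omega(z,\lambda)\,e^{-tF_z(\lambda)}$ unmet.
\end{lemma}

\begin{proof}
For $K$ in the support of $y$, put $p_K=\min\{1,ty_K\}$, or $p_K=1$ if $c(K)=0$. Then $\sum_Kc(K)p_K\leq t\,c(y)$ and
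\[
U(p):=\sum_{(z,\lambda)}\omega(z,\lambda)\prod_{K\text{ meets }(z,\lambda)}(1-p_K)\leq\sum_{(z,\lambda)}\omega(z,\lambda)\,e^{-tF_z(\lambda)}.
\]
If $p_K$ and $p_{K'}$ are both fractional, replace them by $p_K+s/c(K)$ and $p_{K'}-s/c(K')$. This preserves the cost, and $U$ is concave in $s$. So one of the two values can be made integral without increasing $U$. After repeating this, at most one trunk $K$ is fractional. We take all trunks of value $1$ and a part of $K$, chosen as follows.

List the nodes of $K$ in depth-first order. The position of a node is the total cost of the arcs entering it and all earlier nodes. Choose a uniformly random interval of length $p_Kc(K)$ modulo $c(K)$. Keep the nodes whose position lies in it, their ancestors, and the centers assigned to kept nodes. The nodes in the interval form a consecutive block of the list, possibly together with an initial block. Every ancestor outside these blocks lies on the root path of the first node of the former block. The part kept thus costs at most $p_Kc(K)+4W$. Each node is kept with probability at least $p_K$, so the expected unmet weight is at most $U(p)$. There are only linearly many outcomes, and we take the best one.
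\end{proof}

For a fixed center $z$, all requests with $\lambda$ between two consecutive jumps of $F_z$ are met by the same trunks. Lemma~\ref{lem:round} therefore also applies when such intervals of requests are weighted in proportion to their length.

\subsection{Bounding the Total Cable Cost}

We work on two scales. The linear program uses a net of precision about $\eps$. We round it only until a fraction of about $\sqrt\eps$ of the centers is missed, which costs a factor of about $\frac12\ln\frac1\eps$. A second net of precision about $\sqrt\eps$ ensures that a missed center suffers a relative detour of only about $\sqrt\eps$. The two errors multiply. The use of quantiles follows \citet{LV}, and the fallback to a nearby leader follows facility location algorithms such as that of \citet{CS}.

\begin{theorem}\label{thm:budget}
Let $B\geq D$, $0<\eps\leq1$, and $\OPT=\min\{\ct(T):\cg(T)\leq B\}$. In time $2^{O(\eps^{-1}\log(2/\eps))}$ times a polynomial in the input size, one can compute a spanning tree $T$ with
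\[
\cg(T)\leq B+\eps D\qquad\text{and}\qquad\ct(T)\leq\Bigl(\frac12\ln\frac1\eps+23\Bigr)\OPT.
\]
\end{theorem}

\begin{proof}
Put
\[
\rho=\frac1{\lceil\sqrt{8/\eps}\,\rceil},\qquad\delta=\rho^2,\qquad t=\Bigl\lceil\ln\frac1\rho\Bigr\rceil+4,\qquad h=\frac{6(t+2)}{\delta}.
\]
Solve \eqref{eq:lp} with $B'=B+3\delta D$ and without individual bounds. By Lemma~\ref{lem:decompose}, applied to an optimal tree, the program is feasible and
\begin{equation}\label{eq:value}
(t+2)\,c(y)\leq(t+3)\,\OPT.
\end{equation}
Constraint \eqref{eq:budget} can be written as
\begin{equation}\label{eq:integral}
\sum_{z}q_z\int_0^\infty(1-F_z(\lambda))\,d\lambda\leq B+3\delta D.
\end{equation}
Let $\mu_z$ and $\lambda_z$ be the smallest arguments at which $F_z$ is at least $\frac12$ and at least $1-\rho$, respectively. Then $d(z)\leq\mu_z\leq\lambda_z$.

Compute a $\rho$-net $Z'$ with map $w:V\to Z'$, and let $Z_w=\{z\in Z:w(z)=w\}$ for $w\in Z'$. We discard those $w$ for which $Z_w$ is empty. The \emph{leader} $z_w$ is a member of $Z_w$ that minimizes $\lambda_z+d_M(z,w)$. Starting from $H=H_0$, we proceed in three steps.

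\emph{Step 1.} Give the requests $(z,\lambda)$ with $0\leq\lambda<\mu_z$ the weight $q_z\,d\lambda$. Apply Lemma~\ref{lem:round} with parameter $2$ and build the resulting trunks. Since $e^{-2F}\leq1-F$ for $0\leq F\leq\frac12$, the unmet weight is at most
\[
A_0=\sum_zq_z\int_0^{\mu_z}(1-F_z(\lambda))\,d\lambda.
\]

\emph{Step 2.} Consider the following three families of requests, each with an allowance.
\begin{center}
\begin{tabular}{lll}
\toprule
requests & weight & allowance\\
\midrule
$(z,\lambda)$ with $\mu_z\leq\lambda<\lambda_z$ & $q_z\,d\lambda$ & $A_1=\sum_zq_z\int_{\mu_z}^{\lambda_z}(1-F_z(\lambda))\,d\lambda$\\[3pt]
$(z,\lambda_z)$ for $z\in Z$ & $q_z\,d(z)$ & $A_2=\rho\sum_zq_z\,d(z)\leq2\rho D$\\[3pt]
$(z_w,\lambda_{z_w})$ for $w\in Z'$ & $d(w)$ & $A_3=\rho\sum_wd(w)\leq2W$\\
\bottomrule
\end{tabular}
\end{center}
We have $e^{-t/2}\leq e^{-2}<\frac16$. Moreover, $t(1-\rho)\geq\ln\frac1\rho-\frac1e+2\geq\ln\frac3\rho$. By convexity,
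\[
e^{-tF}\leq\frac{1-F}3\quad\text{for }\tfrac12\leq F\leq1-\rho,\qquad\text{and}\qquad e^{-tF}\leq\frac\rho3\quad\text{for }F\geq1-\rho.
\]
Divide the weights of each family by its allowance. A family with allowance $0$ has total weight $0$ and is omitted. Each family now contributes at most $\frac13$ to the bound in Lemma~\ref{lem:round} with parameter $t$. We apply the lemma once to the union of the families and build the resulting trunks. The scaled unmet weight is at most $1$. In terms of the original weights, every family therefore stays within its allowance.

\emph{Step 3.} For every $w\in Z'$ whose request $(z_w,\lambda_{z_w})$ is unmet, add a shortest path from $v_0$ to $w$. This costs at most $A_3\leq2W$.

We first bound the trench cost. By \eqref{eq:value} and $W\leq\OPT$,
\[
c(H)\leq3W+(2c(y)+4W)+(t\,c(y)+4W)+2W\leq(t+16)\,\OPT.
\]
Since $1/\rho\leq4/\sqrt\eps$, we have $t+16\leq\frac12\ln\frac1\eps+23$.

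For the cable cost, let $z\in Z_w$. If the request of the leader is met, then
\[
d_H(w)\leq\lambda_{z_w}+d_M(z_w,w)\leq\lambda_z+d_M(z,w).
\]
Otherwise Step 3 gives $d_H(w)=d(w)\leq d(z)+d_M(z,w)\leq\lambda_z+d_M(z,w)$. In both cases,
\[
d_H(z)\leq\lambda_z+2d_M(z,w)\leq\lambda_z+2\rho\,d(z).
\]
By \eqref{eq:build}, $d_H(z)>\lambda$ is possible only if no built trunk meets $(z,\lambda)$. Consequently,
\[
d_H(z)\leq\int_0^{\lambda_z}\mathbf 1[(z,\lambda)\text{ is unmet}]\,d\lambda+2\rho\,d(z)\,\mathbf 1[(z,\lambda_z)\text{ is unmet}].
\]
Multiplying by $q_z$, summing, and using \eqref{eq:integral} gives
\[
\sum_zq_z\,d_H(z)\leq A_0+A_1+2\rho A_2\leq B+3\delta D+4\rho^2D=B+7\delta D.
\]
Finally, $d_H(v)\leq d_H(z(v))+\delta\,d(v)$ for every vertex. A shortest path tree of $H$ thus has cable cost at most $B+8\delta D\leq B+\eps D$. The running time follows from Lemma~\ref{lem:solve}.
\end{proof}

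\begin{proof}[Proof of Theorem~\ref{thm:front}(a)]
Apply Theorem~\ref{thm:budget} with accuracy $\eps/2$ to the budgets $B_i=(1+i\eps/2)D$ for $0\leq i\leq\lceil4/\eps\rceil$. Output the resulting trees and a shortest path tree of $H_0$. The latter serves every $T^*$ with $\cg(T^*)\geq3D$. For any other $T^*$, take the smallest $B_i\geq\cg(T^*)$. The corresponding tree has cable cost at most $\cg(T^*)+\eps D\leq(1+\eps)\cg(T^*)$ and trench cost at most $(\frac12\ln\frac2\eps+23)\ct(T^*)$.
\end{proof}

To meet a budget exactly, we make the violation so small that a few shortest paths remove it.

\begin{proof}[Proof of Theorem~\ref{thm:constraint}(a)]
Apply Theorem~\ref{thm:budget} with $B=(1+\eps)D$ and accuracy $\eps^2$. This gives a tree $T$ with $\ct(T)\leq(\ln\frac1\eps+23)\OPT$ and $\cg(T)\leq B+\eps^2D$. Suppose that $\cg(T)>B$. Take an $(\eps/4)$-net and put
\[
g_z=\sum_{v:\,z(v)=z}\max\Bigl\{0,\ d_T(v)-\Bigl(1+\frac\eps2\Bigr)d(v)\Bigr\}.
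\]
Then $g=\sum_zg_z\geq\eps D/2$. By \eqref{eq:direct}, adding $M$ and shortest paths to a set $S$ of centers lowers the sum of the root distances by at least $\sum_{z\in S}g_z$.

Sort the centers with $g_z>0$ by non-decreasing ratio $d(z)/g_z$. Let $S$ be the shortest prefix with $\sum_{z\in S}g_z\geq2\eps g$, which exists because $\eps\leq\frac12$. Since $2\eps g\geq\eps^2D$, the budget is now met. By the ordering, the paths to all but the last member of $S$ cost at most $2\eps\sum_zd(z)\leq16W$. The last path and $M$ cost at most $W$ each. The trench cost thus grows by at most $18\,\OPT$.
\end{proof}

\subsection{Bounding Every Cable}

When every vertex has its own bound, no center may be missed, and a single scale suffices. Theorem~\ref{thm:slt}(a) is the following result with accuracy $\eps'$ and bounds $b(v)=(1+\eps)d(v)$.

\begin{theorem}\label{thm:deadline}
Let bounds $b(v)\geq d(v)$ and $0<\eps\leq1$ be given. Let $\OPT$ be the least trench cost of a spanning tree with $d_T(v)\leq b(v)$ for all $v$. In the time stated in Theorem~\ref{thm:budget}, one can compute a spanning tree $T$ with $\ct(T)\leq(\ln\frac1\eps+13)\OPT$ and $d_T(v)\leq b(v)+\eps\,d(v)$ for all $v$.
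\end{theorem}

\begin{proof}
Put $\delta=\eps/4$, $t=\lceil\ln\frac1\delta\rceil$ and $h=\lceil6t/\delta\rceil$. Solve \eqref{eq:lp} with $B'=\infty$ and
\[
b_z=\min\{b(v)+3\delta\,d(v):z(v)=z\}.
\]
Lemma~\ref{lem:decompose} shows that the program is feasible and that $t\,c(y)\leq(t+1)\OPT$. We have $F_z(b_z)=1$, and in particular $b_z\geq d(z)$.

Apply Lemma~\ref{lem:round} with parameter $t$ to the requests $(z,b_z)$ with weights $d(z)$, and build the resulting trunks in $H_0$. The unmet weight is at most $e^{-t}\cdot2W/\delta\leq2W$. Add shortest paths to the centers of the unmet requests. The resulting graph $H$ satisfies $d_H(z)\leq b_z$ for all centers, and hence $d_H(v)\leq b(v)+4\delta\,d(v)$ for all vertices. Its cost is at most $3W+(t+1)\OPT+4W+2W\leq(t+10)\OPT$, and $t+10\leq\ln\frac1\eps+13$.
\end{proof}

\section{Concluding Remarks}

The two objectives of the cable-trench problem use the same edge costs, yet they behave very differently under approximation. Accuracy $1+\eps$ in the trench cost forces a factor of order $1/\eps$ in the cable cost. The same accuracy in the cable cost requires only the factor $(\frac12+o(1))\ln\frac1\eps$ in the trench cost. As far as worst-case guarantees are concerned, an $\eps$-constraint method should therefore place its bound on the cable cost.

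We have not optimized the additive constants, and the running times are exponential in $1/\eps$ (in $1/\eps^2$ for the exact budget), so the algorithms are not intended for direct implementation. It remains open which factors are attainable in time polynomial in $1/\eps$. The additive gaps of order $\ln\ln\frac1\eps$ and the constants in the thresholds of order $1/\eps$ are open as well.

\begin{thebibliography}{99}\small

\bibitem[Ageev and Sviridenko(2004)]{AS}
A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8:307--328, 2004.

\bibitem[Alon et~al.(1995)]{AYZ}
N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM} 42:844--856, 1995.

\bibitem[Arora et~al.(1998)]{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45:501--555, 1998.

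\bibitem[Awerbuch et~al.(1990)]{ABP}
B.~Awerbuch, A.~Baratz, and D.~Peleg. Cost-sensitive analysis of communication protocols. In \emph{Proc. PODC}, 177--187, 1990.

\bibitem[Benedito et~al.(2021)]{BPR}
M.~P.~L. Benedito, L.~L.~C. Pedrosa, and H.~K.~K. Rosado. On the inapproximability of the cable-trench problem. \emph{Procedia Comput. Sci.} 195:39--48, 2021.

\bibitem[Borchers and Du(1997)]{BD}
A.~Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. \emph{SIAM J. Comput.} 26:857--869, 1997.

\bibitem[Chudak and Shmoys(2003)]{CS}
F.~A. Chudak and D.~B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. \emph{SIAM J. Comput.} 33:1--25, 2003.

\bibitem[Dreyfus and Wagner(1971)]{DW}
S.~E. Dreyfus and R.~A. Wagner. The Steiner problem in graphs. \emph{Networks} 1:195--207, 1971.

\bibitem[Erickson et~al.(1987)]{EMV}
R.~E. Erickson, C.~L. Monma, and A.~F. Veinott. Send-and-split method for minimum-concave-cost network flows. \emph{Math. Oper. Res.} 12:634--664, 1987.

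\bibitem[Feige(1998)]{Feige}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45:634--652, 1998.

\bibitem[Foos et~al.(2023)]{FHS}
J.~Foos, S.~Held, and Y.~K.~D. Spitzley. Tighter approximation for the uniform cost-distance Steiner tree problem. arXiv:2305.03381, 2023.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Khuller et~al.(1995)]{KRY}
S.~Khuller, B.~Raghavachari, and N.~E. Young. Balancing minimum spanning trees and shortest-path trees. \emph{Algorithmica} 14:305--321, 1995.

\bibitem[Kortsarz and Peleg(1999)]{KP}
G.~Kortsarz and D.~Peleg. Approximating the weight of shallow Steiner trees. \emph{Discrete Appl. Math.} 93:265--285, 1999.

\bibitem[Laekhanukit(2014)]{Laekhanukit}
B.~Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. In \emph{Proc. SODA}, 2014.

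\bibitem[Le et~al.(2025)]{Le}
H.~Le, S.~Solomon, C.~Than, C.~D. T\'oth, and T.~Zhang. Approximating Euclidean shallow-light trees. arXiv preprint, 2025.

\bibitem[Lin and Vitter(1992)]{LV}
J.-H. Lin and J.~S. Vitter. $\eps$-approximations with minimum packing constraint violation. In \emph{Proc. STOC}, 771--782, 1992.

\bibitem[L\"ohken and Stiglmayr(2023)]{LS}
L.~L\"ohken and M.~Stiglmayr. A multi-objective perspective on the cable-trench problem. arXiv:2312.13810, 2023.

\bibitem[Lund and Yannakakis(1994)]{LY}
C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM} 41:960--981, 1994.

\bibitem[Marathe et~al.(1998)]{Marathe}
M.~V. Marathe, R.~Ravi, R.~Sundaram, S.~S. Ravi, D.~J. Rosenkrantz, and H.~B. Hunt III. Bicriteria network design problems. \emph{J. Algorithms} 28:142--171, 1998.

\bibitem[Papadimitriou and Yannakakis(2000)]{PY}
C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc. FOCS}, 86--92, 2000.

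\bibitem[Perner(2026)]{Perner}
E.~Perner. Pairwise reconnection for cost-distance Steiner trees. arXiv:2611.09374, 2026.

\bibitem[Raz(1998)]{Raz}
R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27:763--803, 1998.

\bibitem[Trevisan(2001)]{Trevisan}
L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{Proc. STOC}, 453--461, 2001.

\bibitem[Vasko et~al.(2002)]{Vasko}
F.~J. Vasko, R.~S. Barbieri, B.~Q. Rieksts, K.~L. Reitmeyer, and K.~L. Stott. The cable trench problem: combining the shortest path and minimum spanning tree problems. \emph{Comput. Oper. Res.} 29:441--458, 2002.

\end{thebibliography}

\end{document}
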